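# The Cube-Root Sparsity Barrier in Sparse SVD Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SOFARI method of Zheng, Zhou, Fan and Lv gives confidence intervals for the layers of a sparse singular value decomposition in multi-response regression. Its basic version assumes that the latent factors are orthogonal up to $o(n^{-1/2})$. It also assumes a relative gap above $1-\rho_l/\rho_u$ between squared singular values, where $\rho_l,\rho_u$ bound the sparse eigenvalues of the design. We show that both assumptions are sharp beyond cube-root sparsity.

We consider fixed rank, Gaussian noise and total sparsity $s\to\infty$, with $s\log p=o(\sqrt n)$, $p\ge s^{2+\epsilon}$ features and polynomially many responses. Rates are worst-case over fixed designs with bounded sparse eigenvalues and an entrywise approximate inverse of bounded variance. Put $\psi=s^{3/2}(\log p)/n$. The minimax length of a confidence interval for a singular value has order $n^{-1/2}+\psi$, even for exactly orthogonal factors. For an entry of a left factor vector, with factor correlation at most $\tau$, the order is $n^{-1/2}+\min(\tau,\psi)$ if the gap constant exceeds $1-\rho_l/\rho_u$. If the gap constant is smaller, the order is $n^{-1/2}+\psi$ even when $\tau=0$.

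## 1 Introduction

In multi-task learning, many responses are often driven by a few sparse combinations of the features. This is described by the model
$$Y=XC+E,\qquad C=\sum_{j=1}^r d_jl_jv_j^\top,\qquad u_j=d_jl_j. \tag{1}$$
Here $X\in\mathbb R^{n\times p}$ is a fixed design, $Y\in\mathbb R^{n\times q}$, and the sum is a singular value decomposition (SVD) with sparse singular vectors. The vector $u_k$ records which features enter the $k$th latent factor $Xu_k$. The SOFAR method of Uematsu et al. (2019) estimates these layers.

Inference in sparse models usually proceeds by debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Janková and van de Geer (2021) applied this idea to the leading principal component. Zheng, Zhou, Fan and Lv (2023), cited below as ZZFL, developed SOFARI for all layers of (1). Zheng, Zhou and Lv (2025) treated the right factor vectors, again under orthogonality conditions.

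Write $\Sigma=X^\top X/n$, and let $s$ bound the total sparsity. ZZFL assume that $\Sigma$ has an entrywise approximate inverse and sparse eigenvalues between $\rho_l$ and $\rho_u$. Their basic theory has two further assumptions:

- the gaps satisfy $d_j^2-d_{j+1}^2\ge\delta d_j^2$ for some $\delta>\delta^*:=1-\rho_l/\rho_u$ (their Condition 3);
- the correlations satisfy $\sum_{j\ne k}|l_j^\top\Sigma l_k|=o(n^{-1/2})$ (their Condition 4).

They require $s^{3/2}\log(pq)=o(\sqrt n)$ for an entry of $u_k$, which they relax to $s\log(pq)=o(\sqrt n)$ by sample splitting. Their theorem for $d_k^2$ requires $s^2\log(pq)=o(\sqrt n)$. The two assumptions above look like artifacts of the method, since the SVD of $C$ does not involve $\Sigma$ and is smooth under any positive gap.

We show that they are not artifacts. Let $\tau$ bound the factor correlation and put $\psi=s^{3/2}(\log p)/n$. For fixed rank, under the dimension conditions and over the design class of Section 3.1, the minimax lengths of confidence intervals have the following orders.

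| Target | Gap constant | Minimax length |
|---|---|---|
| singular value $d_k$ | any $\delta$ | $n^{-1/2}+\psi$ |
| entry of $u_k$ | $\delta>\delta^*$ | $n^{-1/2}+\min(\tau,\psi)$ |
| entry of $u_k$ | $\delta<\delta^*$ | $n^{-1/2}+\psi$ |

The problem therefore changes at $s\asymp n^{1/3}/(\log p)^{2/3}$. Below this level, root-$n$ inference needs neither assumption. Above it, root-$n$ inference on an entry of $u_k$ is possible if and only if $\delta>\delta^*$ and $\tau=O(n^{-1/2})$. For $d_k$ it is then impossible.

The mechanism is as follows. Put $\lambda=\sqrt{(\log p)/n}$, and let $h$ be a unit vector spread evenly over $s$ features. Adding $\sqrt s\lambda\,Xh$ to every nuisance column changes the entries of $\Sigma$ by only $O(\lambda)$. After this change, $s$ undetectable coefficients of size $\lambda$ imitate a coefficient of size $\psi$ along $h$. If $h$ is the direction of one layer and these coefficients belong to another, the two layers rotate into each other. An orthogonality assumption excludes the rotation only if the strengths $u_j^\top\Sigma u_j$ differ, and $\delta>\delta^*$ is exactly what keeps them apart.

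The closest minimax results concern random designs with a well-conditioned covariance. There the rate is $n^{-1/2}+s(\log p)/n$ for sparse linear functionals (Cai and Guo, 2017), and for norms and inner products of coefficient vectors of constant length (Guo et al., 2019). Xie and Huang (2026) treat arbitrary loadings. All of these results give the parametric rate when $s\log p=o(\sqrt n)$, so they reveal no obstruction in the range studied here.

Several ingredients of the proofs are known. Cancelling a signal through correlated nuisance columns goes back to Ren et al. (2015) and Cai and Guo (2017). Their coupling is sparse and hidden in an unknown covariance, whereas ours is dense and known to the statistician. Lemma 3 uses the second-moment method for Gaussian designs, as in Ingster et al. (2010) and Verzelen (2012). Lemma 4 is a version of a lower bound of Kotekal and Gao (2024), proved by moment matching (Lepski et al., 1999; Cai and Low, 2011). The estimators are of the usual one-step type. The contribution is the cube-root barrier and the sharp roles of $\tau$ and $\delta^*$.

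Section 2 constructs the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Debiased estimation of the latent factors

The rows of $E$ are independent $\mathcal N(0,\Sigma_e)$, with $\Sigma_e$ unknown and $\|\Sigma_e\|\le1$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Throughout,
$$\lambda=\sqrt{(\log p)/n},\qquad \gamma=\sqrt s\,\lambda,\qquad \psi=s^{3/2}\lambda^2 .$$
The rank $r\ge2$, the layer $k\le r$, the bounds $0<\rho_l<\rho_u$, the gap constant $\delta\in(0,1)$ and the level $\alpha\in(0,1/2)$ are fixed. Generic constants $c$ depend only on these and on the constants of Section 3.1.

### 2.1 The parameter space

We measure the correlation between layer $k$ and the other layers by
$$b_k(C)=\sum_{j\ne k}\frac{\min(d_j,d_k)^2}{d_k}\,|l_j^\top\Sigma l_k| .$$
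When the singular values are of constant order, $b_k(C)=o(n^{-1/2})$ is the strong orthogonality condition of ZZFL for layer $k$. The terms with $j>k$ form the quantity in their weak orthogonality condition.

**Definition 1 (Parameter space).** For $\tau\in[0,\infty]$, the class $\mathcal C(\tau)$ consists of the rank-$r$ matrices with
$$r+\sum_j(\|u_j\|_0+\|v_j\|_0)\le s,\qquad d_r\ge1,\qquad d_{j+1}^2\le(1-\delta)d_j^2,\qquad b_k(C)\le\tau .$$

The targets are $d_k$ and $a^\top u_k$, where $a$ is a unit vector with at most $m\le s$ nonzero entries. Both $m$ and $\tau$ may depend on $n$.

### 2.2 Estimators with and without orthogonality

Let $\Omega\in\{I,\Sigma\}$. For a matrix $B$, let $\mu$ be the $k$th largest eigenvalue of $B^\top\Omega B$, assumed simple and positive, and let $w$ be a unit eigenvector for it. Define
$$f_\Omega(B)=a^\top Bw,\qquad z=(\mu I-B^\top\Omega B)^{+}B^\top a,\qquad P_\Omega(B)=B(zw^\top+wz^\top).$$
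The derivative of $w$ in direction $H$ is $(\mu I-B^\top\Omega B)^+(B^\top\Omega H+H^\top\Omega B)w$. Hence
$$\nabla f_\Omega(B)=aw^\top+\Omega P_\Omega(B). \tag{2}$$
Also let $f_0(B)=d_k(B)$, whose gradient is $l_k(B)v_k(B)^\top$.

Up to sign, $f_I(C)=a^\top u_k$. The value $f_\Sigma(C)$ is a surrogate for this target. Its advantage is that the second term of (2) already carries a factor $\Sigma$, so an approximate inverse $\Theta$ need only be applied to $a$. Accordingly, set
$$A_0=\Theta^\top\nabla f_0,\qquad A_I=\Theta^\top\nabla f_I,\qquad A_\Sigma=\Theta^\top aw^\top+P_\Sigma .$$

Let $\widetilde C$ minimize $\|Y-XB\|_F$ over matrices of rank at most $r$ with at most $s$ nonzero rows and $s$ nonzero columns. For $\bullet\in\{0,I,\Sigma\}$, define
$$\widehat f_\bullet=f_\bullet(\widetilde C)+\big\langle A_\bullet(\widetilde C),\,X^\top(Y-X\widetilde C)/n\big\rangle, \tag{3}$$
with the value $0$ when this is undefined. For exactly orthogonal factors and $\Theta\Sigma=I$, the leading term of $\widehat f_\Sigma$ is that of the basic SOFARI estimator.

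## 3 Minimax properties

### 3.1 Technical conditions

Fix $\epsilon>0$ and a constant $K$ that is sufficiently large in terms of $\rho_l,\rho_u$.

**Condition A (Dimensions).** As $n\to\infty$, we have $s\to\infty$, $s\log p=o(\sqrt n)$, $p\ge s^{2+\epsilon}$ and $r\le q\le p^K$.

**Condition B (Sparse eigenvalues).** Every $3s$-sparse $x$ satisfies $\rho_l\|x\|^2\le x^\top\Sigma x\le\rho_u\|x\|^2$.

**Condition C (Approximate inverse).** There is a matrix $\Theta$, determined by $X$, such that $\|I-\Theta\Sigma\|_{\max}\le K\lambda$ and $x^\top\Theta\Sigma\Theta^\top x\le K\|x\|^2$ for every $3s$-sparse $x$.

The first inequality in Condition C is the one in Definition 1 of ZZFL. The second keeps the asymptotic variances bounded. All designs in our lower bounds have a diagonal $\Theta$, so they also meet the row sparsity and row norm requirements of that definition.

Condition 2 of ZZFL is printed in terms of $\|\Sigma x\|$ rather than $x^\top\Sigma x$:
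$$\rho_l\|x\|<\|\Sigma x\|<\rho_u\|x\|\quad\text{for all $3s$-sparse }x\ne0. \tag{4}$$
When $\Sigma_{jj}\ge\rho_l$, this forces $p=O(n)$, because $p\rho_u^2\ge\|\Sigma\|_F^2\ge(\operatorname{tr}\Sigma)^2/n$. We therefore work with Condition B and return to (4) in Theorem 4.

**Definition 2 (Minimax half-length).** For a target $\theta(C)$, let $R(\theta;X)$ be the infimum of those $\ell$ for which some estimator satisfies $\mathbb P(|\widehat\theta-\theta(C)|>\ell)\le\alpha$ for all $C\in\mathcal C(\tau)$ and all $\Sigma_e$. Put
$$R_d=\sup_XR(d_k;X),\qquad R_u=\sup_{X,a}R(|a^\top u_k|;X),$$
where $X$ satisfies Conditions B and C, and $a$ is an $m$-sparse unit vector.

The absolute value removes the sign ambiguity of the SVD. The estimator may depend arbitrarily on $X$, $a$ and all parameters of the class.

### 3.2 Asymptotic theory of the estimators

**Theorem 1 (Expansions).** Assume Conditions A–C, and let $G_\bullet=\langle A_\bullet(C),X^\top E/n\rangle$. Uniformly over the designs, $a$, $\Sigma_e$ and $C\in\mathcal C(\infty)$,
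$$\widehat f_0-d_k=G_0+O_P(\psi),\qquad \widehat f_I-a^\top u_k=G_I+O_P(\psi).$$
If $\delta>\delta^*$, then also
$$\widehat f_\Sigma-a^\top u_k=G_\Sigma+O_P\big(\sqrt m\,s\lambda^2+b_k(C)\big).$$
In each expansion, $G_\bullet$ is centered normal with variance at most $c/n$. The eigenvectors $w$ are oriented to agree with one another and with $v_k$.

No sample splitting is used, and the singular values may diverge. The condition $\psi=o(n^{-1/2})$ is already implied by the sparsity assumption in Theorem 1 of ZZFL. In that range $\widehat f_I$ needs no orthogonality.

### 3.3 Minimax rates

**Theorem 2 (Minimax rates).** Assume Condition A.

(a) For every $\delta$ and $\tau$, $\;R_d\asymp n^{-1/2}+\psi$.

(b) If $\delta>\delta^*$, then $R_u\asymp n^{-1/2}+\sqrt m\,s\lambda^2+\min(\tau,\psi)$.

(c) If $\delta<\delta^*$, then $R_u\asymp n^{-1/2}+\psi$ for every $\tau$, including $\tau=0$.

(d) If $\delta=\delta^*$, then for every $\tau$,
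$$n^{-1/2}+\min\{\psi,\;n^{-1/2}(\log p)^{1/6}\}\lesssim R_u\lesssim n^{-1/2}+\psi .$$

The lower bounds hold with $\Sigma_e=I$ known, a diagonal $\Theta$, and bounded singular values.

By Theorem 1 and part (a), the sparsity exponent for singular values improves from the $2$ of ZZFL to $3/2$, and it cannot improve further. By part (b), the remainder $\sqrt m\,s\lambda^2$ in their sample-splitting Theorem 7 is an actual term of the minimax rate. The following consequence is immediate.

**Corollary 1 (Sharpness of the assumptions).** Assume Condition A, $m=1$ and $s^{3/2}\log p/\sqrt n\to\infty$. Then $\sqrt nR_d\to\infty$, and
$$R_u=O(n^{-1/2})\quad\Longleftrightarrow\quad\delta>1-\rho_l/\rho_u\ \text{ and }\ \tau=O(n^{-1/2}).$$

The next result shows that the obstruction already affects the question of whether a feature belongs to a factor.

**Theorem 3 (Indistinguishable factors).** Assume Condition A, $\tau>0$ and $\Sigma_e=I$. There exist a design satisfying Conditions B and C, a signed coordinate vector $a$, a matrix $C_0\in\mathcal C(0)$ and a prior on $\mathcal C(\tau)$ with the following properties, where $v_k$ is oriented to have a positive $k$th entry.

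1. At $C_0$ we have $a^\top u_k=0$, while $a^\top u_k\ge c\min(\tau,\psi)$ on the support of the prior.
2. The total variation distance between the laws of $Y$ under $C_0$ and under the prior tends to zero.

If $\delta<\delta^*$, the prior can instead be placed on $\mathcal C(0)$, with $a^\top u_k\ge c\psi$.

**Corollary 2.** Consider the design and loading of Theorem 3.

(a) Any interval with coverage $1-\alpha$ for $a^\top u_k$ on $\mathcal C(\tau)$ has length at least $c\min(\tau,\psi)$ with probability at least $1-2\alpha-o(1)$ under $C_0$.

(b) Suppose that, uniformly on $\mathcal C(\tau)$, $\sqrt n(\widehat\theta-a^\top u_k)$ is a centered normal variable of bounded variance plus $o_P(1)$. Then $\min(\tau,\psi)=o(n^{-1/2})$.

By part (a), an interval that is valid for correlated factors cannot adapt to exact orthogonality. By part (b), beyond the barrier even the little-$o$ in Condition 4 of ZZFL is needed for their type of conclusion.

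**Theorem 4 (The norm form of the design condition).** Assume Condition A with $p\ge s^{2+\epsilon}$ replaced by $\sqrt n\le p\le n$. Restrict Definition 2 to designs that also satisfy (4). Then the upper bounds of Theorem 2 remain valid. Its lower bounds hold with $\psi$ and $\sqrt m\,s\lambda^2$ replaced by $s^{3/2}/n$ and $\sqrt m\,s/n$. In particular, for $m=1$ the conclusions of Corollary 1 hold whenever $s/n^{1/3}\to\infty$.

## 4 Discussions

The barrier comes from the entrywise nature of the approximate inverse. In the proof of Theorem 1, $\psi$ arises only through the bound $O(s\lambda)$ on the operator norm of a $3s\times3s$ block of $I-\Theta\Sigma$. If these blocks have norm $O(\sqrt s\lambda)$, the same proof gives the remainder $s\lambda^2$ without orthogonality. Our lower bounds are thus worst-case statements. They show that beyond cube-root sparsity one must keep the two assumptions of ZZFL or assume more about the design.

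Two rates are not fully determined. At $\delta=\delta^*$ we decide when root-$n$ inference is possible, but the bounds do not always match. Under (4), the bounds for $\delta\ne\delta^*$ match only up to a factor $\log p$.

We also keep the rank fixed and do not address computation. The proof of Theorem 1 applies to any initial estimator with at most $s$ nonzero rows and columns and Frobenius error $O_P(\gamma)$.

# Supplementary Material

We repeatedly use the following consequences of Condition A:
$$s\lambda=o\big((\log p)^{-1/2}\big),\qquad\gamma^2=o(n^{-1/2}),\qquad\gamma^2=o(\psi),\qquad\psi=o(\gamma).$$

## A Proofs of Theorems 1–4 and Corollary 2

### A.1 Proof of Theorem 1

**Step 1: the noise.** Let $N=X^\top E/n$. For fixed $3s$-sparse unit vectors $x,y$, both $x^\top Ny$ and $x^\top\Theta Ny$ are centered normal with variance at most $c/n$. There are at most $(pq)^{3s}$ pairs of maximal supports, and each carries a product of $1/4$-nets with at most $9^{6s}$ points.

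By a union bound, with probability tending to one, all submatrices of $N$ and $\Theta N$ with at most $3s$ rows and columns have operator norm at most $c\gamma$. We work on this event. For every $B$ with at most $3s$ nonzero rows and columns,
$$|\langle B,N\rangle|+|\langle\Theta^\top B,N\rangle|\le c\gamma\sqrt{\operatorname{rank}B}\,\|B\|_F. \tag{A.1}$$

**Step 2: the initial estimator.** The error $\Delta=\widetilde C-C$ has rank at most $2r$ and at most $2s$ nonzero rows and columns. The definition of $\widetilde C$, Condition B and (A.1) give
$$\rho_l\|\Delta\|_F^2\le\|X\Delta\|_F^2/n\le2\langle\Delta,N\rangle\le c\gamma\|\Delta\|_F .$$
Thus $\|\Delta\|_F\le c\gamma\to0$.

**Step 3: the expansion.** Let $S$ be the union of the support of $a$ and the row supports of $C$ and $\widetilde C$. Let $S'$ be the union of their column supports. Both have size at most $3s$, and Lemma 1 applies on the segment from $C$ to $\widetilde C$. Since $X^\top(Y-X\widetilde C)/n=N-\Sigma\Delta$, Taylor's formula turns (3) into
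$$\widehat f_\bullet-f_\bullet(C)=G_\bullet+\langle A_\bullet(\widetilde C)-A_\bullet(C),N\rangle+\langle\nabla f_\bullet(\widetilde C)-\Sigma A_\bullet(\widetilde C),\Delta\rangle+O(\gamma^2).$$
The second term on the right is $O(\gamma^2)$ by (A.1) and the rank and Lipschitz bounds of Lemma 1.

For $\bullet\in\{0,I\}$, the third term is $\langle\nabla f_\bullet(\widetilde C),(I-\Theta\Sigma)\Delta\rangle$. The gradient is bounded and has row support in $S$. The term is therefore at most
$$c\,\|(I-\Theta\Sigma)_{SS}\|\,\|\Delta\|_F\le cs\lambda\gamma=c\psi$$
in absolute value.

For $\bullet=\Sigma$, equation (2) shows that the third term is $a^\top(I-\Theta\Sigma)\Delta w$, with $w$ evaluated at $\widetilde C$. Its absolute value is at most
$$K\lambda\|a\|_1\|\Delta w\|_1\le c\lambda\sqrt m\sqrt s\,\gamma=c\sqrt m\,s\lambda^2 .$$
Moreover, $|f_\Sigma(C)-a^\top u_k|\le c\,b_k(C)$ by Lemma 2.

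Finally, $G_\bullet$ is centered normal with variance at most $\operatorname{tr}(A_\bullet^\top\Sigma A_\bullet)/n$, evaluated at $C$. This is at most $c/n$ by Lemma 1 and Conditions B and C, applied column by column. ∎

### A.2 Proof of Theorem 2

The upper bounds follow from Theorem 1. In part (b) we use $|\widehat f_\Sigma|$ if $\tau<\psi$ and $|\widehat f_I|$ otherwise. For the lower bounds take $\Sigma_e=I$ and $n$ large.

**Step 1: the design.** Put
$$s_0=\lfloor s/8\rfloor,\qquad\bar\rho=(\rho_l+\rho_u)/2,\qquad\zeta=(\log p)^{-1/5}.$$
Let $1\le m_0\le s_0$ and $\sigma_1,\dots,\sigma_r\in[\rho_l+\zeta,\rho_u-\zeta]$. Divide the features into three groups:

- the first $r$ coordinates, with unit vectors $e_1,\dots,e_r$;
- a block $\mathcal H$ of $m_0$ coordinates, with $h=m_0^{-1/2}\mathbf 1_{\mathcal H}$;
- a nuisance block of $M=p-r-m_0$ coordinates, with indicator vector $\mathbf 1$.

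Vectors in $\mathbb R^M$ are identified with vectors supported on the nuisance block.

The first $r+m_0$ columns of $X$ are orthogonal and supported on the first $r+m_0$ rows. Column $j\le r$ has squared length $n\sigma_j$, and the columns in $\mathcal H$ have squared length $n\sigma_k$. The nuisance columns are
$$X_j=\beta Xh+\sqrt{n\bar\rho}\,Z_j,\qquad\beta=\sqrt{m_0}\,\lambda .$$
Here $Z$ is the matrix of Lemma 3, placed in the last $n_0=n-r-m_0$ rows. It satisfies $\|Z^\top Z-I\|_{\max}\le c\lambda$.

Then $\Sigma=\Lambda+\Gamma$, where $\Lambda$ is diagonal with entries among $\sigma_1,\dots,\sigma_r,\bar\rho$, and
$$\Gamma=\beta\sigma_k(h\mathbf 1^\top+\mathbf 1h^\top)+\beta^2\sigma_k\mathbf 1\mathbf 1^\top+\bar\rho(Z^\top Z-I_M). \tag{A.2}$$
Since $\beta m_0^{-1/2}=\lambda$ and $\beta^2\le s\lambda^2\le\lambda$, we have $\|\Gamma\|_{\max}\le c\lambda$. For $3s$-sparse $x$ it follows that
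$$|x^\top\Gamma x|\le cs\lambda\|x\|^2=o(\zeta)\|x\|^2 .$$
Hence Condition B holds, and Condition C holds with $\Theta=\Lambda^{-1}$.

**Step 2: hidden perturbations.** For $g\in\mathbb R^M$ put $t(g)=\beta\mathbf 1^\top g$ and $\xi(g)=g-t(g)h$. By construction,
$$X\xi(g)=\sqrt{n\bar\rho}\,Zg, \tag{A.3}$$
which is orthogonal to $Xh$ and to $Xe_1,\dots,Xe_r$.

Call two priors $\Pi_0,\Pi_1$ on $g$ a *hidden pair at level $T$* if the following hold.

- Uniformly on the support of $\Pi_b$, for $b=0,1$,
$$\|g\|_0\le s_0,\qquad\|g\|\le c\gamma,\qquad t(g)=(b+o(1))T .$$
- The two mixture laws of $\sqrt{n\bar\rho}\,Zg+\mathcal N(0,I)$ have total variation distance $o(1)$.

Lemma 3 supplies such a pair with $T\asymp\sqrt{m_0}\,s\lambda^2$ and $\Pi_0$ concentrated at $0$. Every smaller level is also available. Indeed, multiplying $g$ by $x\in(0,1]$ amounts to multiplying the observation by $x$ and adding independent $\mathcal N(0,(1-x^2)I)$ noise, which cannot increase total variation.

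**Step 3: the matrices.** Let $\bar d_r=2$ and $\bar d_{j+1}^2=(1-\delta')\bar d_j^2$, where $\delta'\ge\delta+\zeta$ is bounded away from $1$. Unless stated otherwise, $\delta'=(1+\delta)/2$ and all $\sigma_j=\bar\rho$.

We build matrices $C_g$ whose $j$th column is $\bar d_je_j$ for $j\le r$ and zero for $j>r$, except for the columns listed below. In the last family, $i$ is an index in $\{k-1,k+1\}\cap\{1,\dots,r\}$, and $\varepsilon=\varepsilon(g)$ will be uniformly $o(\min(T,n^{-1/2}))$.

| Family | $m_0$ | Modified columns |
|---|---|---|
| L | $\min(m,s_0)$ | $c_k=\bar d_ke_k+\xi(g)$ |
| S | $s_0$ | $c_k=\bar d_kh+\xi(g)$ |
| R | $s_0$ | $c_k=\bar d_kh,\quad c_i=\bar d_ie_i+\xi(g)+\varepsilon h$ |

The unmodified columns are orthogonal to all other columns, for both the Euclidean and the $\Sigma$ inner product. In each family the total sparsity is at most $4s_0+3r+2\le s$. The singular values differ from $\bar d_j$ by $O(\gamma)=o(\zeta)$. Thus $C_g\in\mathcal C(\infty)$, with bounded singular values.

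The term $\varepsilon h$ shifts the mean of $Y$ by a vector of length $o(1)$. By (A.3), the laws of $Y$ under $\Pi_0$ and $\Pi_1$ therefore have total variation distance $o(1)$.

Suppose that all $C_g$ lie in $\mathcal C(\tau)$ and that the target values under the two priors are separated by $cT$. An estimator with half-length below $cT/2$ would give a test whose two error probabilities sum to at most $2\alpha<1$. This is impossible, so the minimax half-length is at least $cT/2$.

**Step 4: the terms $n^{-1/2}$ and $\sqrt m\,s\lambda^2$, and part (a).** Start from the matrix with columns $\bar d_je_j$, and increase $\bar d_k$ by $c_0n^{-1/2}$. Both matrices lie in $\mathcal C(0)$. For small $c_0$, their laws have total variation distance below $1-2\alpha$. Taking $a=e_k$ gives $R_d,R_u\gtrsim n^{-1/2}$.

In families L and S, all columns are orthogonal for both inner products, so $C_g\in\mathcal C(0)$ and $u_k=c_k$. In family L the loading $a=h$ gives $|a^\top u_k|=|t(g)|$. Hence $R_u\gtrsim\sqrt m\,s\lambda^2$. In family S,
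$$d_k=\{(\bar d_k-t(g))^2+\|g\|^2\}^{1/2}=\bar d_k-t(g)+O(\gamma^2).$$
With $T\asymp\psi$ we have $\gamma^2=o(T)$, so $R_d\gtrsim\psi$. This proves (a).

**Step 5: the rotation.** Consider family R and write $t=t(g)$. Let $G$ and $F$ be the Gram matrices of $(c_k,c_i)$ for the Euclidean and the $\Sigma$ inner product. By (A.3),
$$G_{kk}=\bar d_k^2,\qquad G_{ki}=\bar d_k(\varepsilon-t),\qquad G_{ii}=\bar d_i^2+(\varepsilon-t)^2+\|g\|^2,$$
$$F_{kk}=\sigma_k\bar d_k^2,\qquad F_{ki}=\sigma_k\bar d_k\varepsilon,\qquad F_{ii}=\sigma_i\bar d_i^2+\sigma_k\varepsilon^2+\bar\rho\|Zg\|^2 .$$
Here $|G_{kk}-G_{ii}|\asymp1$ and $\|Zg\|^2\le2\|g\|^2\le c\gamma^2$.

Define $\phi\in(-\pi/4,\pi/4)$ by $\tan2\phi=2G_{ki}/(G_{kk}-G_{ii})$. Rotation by $\phi$ diagonalizes $G$, so
$$u_k=c_k\cos\phi+c_i\sin\phi,\qquad u_i=-c_k\sin\phi+c_i\cos\phi .$$
Put $\kappa=\bar d_i\bar d_k/(\bar d_i^2-\bar d_k^2)$, so that $|\kappa|\asymp1$. Then
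$$e_i^\top u_k=\bar d_i\sin\phi=(\kappa+o(1))(t-\varepsilon), \tag{A.4}$$
$$u_i^\top\Sigma u_k=\sigma_k\bar d_k\,\varepsilon\cos2\phi-\tfrac12(F_{kk}-F_{ii})\sin2\phi . \tag{A.5}$$
By (A.4), $|e_i^\top u_k|$ is $o(T)$ under $\Pi_0$ and at least $cT$ under $\Pi_1$. Also $b_k(C_g)\le c\,|u_i^\top\Sigma u_k|$. It remains to control (A.5).

**Step 6: part (b).** Let $\tau>0$, since otherwise Step 4 suffices, and take $\varepsilon=0$. Then (A.5) gives $b_k(C_g)\le cT$. If $T$ is a small constant multiple of $\min(\tau,\psi)$, then $C_g\in\mathcal C(\tau)$. Hence $R_u\gtrsim\min(\tau,\psi)$, and this argument is valid for every $\delta$. Together with Step 4, it proves (b).

**Step 7: parts (c) and (d).** Choose
$$\sigma_{\min(i,k)}=\rho_l+\zeta,\qquad\sigma_{\max(i,k)}=\rho_u-\zeta,$$
and put $\Delta_0=|\sigma_k\bar d_k^2-\sigma_i\bar d_i^2|$.

- If $\delta<\delta^*$, take $1-\delta'=(\rho_l+\zeta)/(\rho_u-\zeta)$ and $T\asymp\psi$. Then $\delta'\to\delta^*>\delta$ and $\Delta_0=0$.
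- If $\delta=\delta^*$, take $\delta'=\delta^*+\zeta$ and $T\asymp\min\{\psi,n^{-1/2}(\log p)^{1/6}\}$. Then $\Delta_0=O(\zeta)$ and $\Delta_0T=o(n^{-1/2})$.

In both cases there is a deterministic sequence $\varepsilon_n$ with
$$(\Delta_0+\gamma^2)T=o(\varepsilon_n),\qquad\varepsilon_n=o\big(\min(T,n^{-1/2})\big).$$
For $|\varepsilon|\le\varepsilon_n$ we have $|\phi|\le cT$ and $|F_{kk}-F_{ii}|\le\Delta_0+c\gamma^2$. The second term of (A.5) is therefore $o(\varepsilon_n)$, and (A.5) has opposite signs at $\varepsilon=\pm\varepsilon_n$.

By continuity, (A.5) has a zero in $[-\varepsilon_n,\varepsilon_n]$. Let $\varepsilon(g)$ be the smallest zero, which is measurable in $g$. For $g=0$ use the zero $\varepsilon=0$. All latent factors of $C_g$ are then exactly orthogonal, so $C_g\in\mathcal C(0)$. Hence $R_u\gtrsim T$, which proves (c) and (d). ∎

### A.3 Proofs of Theorem 3 and Corollary 2

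Use family R with $a=\operatorname{sign}(\kappa)e_i$, as in Step 6, or as in Step 7 for the last assertion of Theorem 3. The prior $\Pi_0$ is concentrated at $g=0$, and we let $C_0$ be the corresponding matrix. The $k$th entry of $v_k$ is $\cos\phi>0$. Theorem 3 now follows from (A.4) and Step 3.

For Corollary 2(a), the upper endpoint of the interval is at least $c\min(\tau,\psi)$ with probability at least $1-\alpha$ under the prior. The same event has probability at least $1-\alpha-o(1)$ under $C_0$. Under $C_0$, the lower endpoint is at most $0$ with probability at least $1-\alpha$. Intersecting the two events gives the claim.

For part (b), suppose the conclusion fails. Along a subsequence, $\sqrt n\,a^\top u_k\ge4x$ on the support of the prior, for some constant $x>0$. Let $\nu^2$ bound the variances and let $\Phi$ be the standard normal distribution function. The event $\{\sqrt n\widehat\theta\le2x\}$ has probability at least $\Phi(x/\nu)-o(1)$ under $C_0$ and at most $1-\Phi(x/\nu)+o(1)$ under the prior. Since $\Phi(x/\nu)>1/2$, this contradicts Theorem 3. ∎

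### A.4 Proof of Theorem 4

The proof of Theorem 1 did not use $p\ge s^{2+\epsilon}$, so the upper bounds stand.

In Step 1 of Section A.2, take instead
$$M=\lceil1/\lambda\rceil,\qquad Z=I_M-M^{-1}\mathbf 1\mathbf 1^\top .$$
Then $r+m_0+M\le p$ and $\|Z^\top Z-I\|_{\max}=1/M\le\lambda$. Give each remaining feature a column of squared length $n\bar\rho$ supported on a row of its own, which is possible because $p\le n$. Conditions B and C hold as before.

By (A.2), every $3s$-sparse $x$ satisfies
$$\|\Gamma x\|\le c\big(\beta\sqrt M+\beta^2M+\sqrt{s/M}\big)\|x\|\le c\sqrt{s\lambda}\,\|x\|=o(\zeta)\|x\| .$$
The entries of $\Lambda$ lie in $[\rho_l+\zeta,\rho_u-\zeta]$, so (4) holds.

If $s<n^{1/3}$, all the claimed lower bounds have order $n^{-1/2}$, and the first paragraph of Step 4 applies. If $s\ge n^{1/3}$, Lemma 4 supplies a hidden pair at level $T\asymp\sqrt{m_0}\,s/n$. In this case $\gamma^2=o(s^{3/2}/n)$, so Steps 3–7 apply with $s^{3/2}/n$ in place of $\psi$. ∎

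## B Some key lemmas and their proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** Assume Condition B. Let $\mathcal V$ be the space of matrices supported on $S\times S'$, with the Frobenius norm, where $|S|\le3s$ and $S$ contains the support of $a$. Let $C\in\mathcal C(\infty)\cap\mathcal V$. Suppose that $\Omega=I$, or that $\Omega=\Sigma$ and $\delta>\delta^*$. Then the following hold on a ball of constant radius about $C$ in $\mathcal V$, with $w$ chosen continuously.

1. The first two derivatives of $f_0$ and $f_\Omega$ along $\mathcal V$ are bounded by $c$.
2. The matrices $\nabla f_0$, $aw^\top$ and $P_\Omega$ lie in $\mathcal V$, have rank at most two, are bounded by $c$, and are $c$-Lipschitz.

*Proof.* Identify $B\in\mathcal V$ with its $S\times S'$ block, and let $\varsigma_j$ be the singular values of $\Omega_{SS}^{1/2}B$. At $B=C$, we have $\varsigma_j=d_j$ if $\Omega=I$, and $\rho_ld_j^2\le\varsigma_j^2\le\rho_ud_j^2$ if $\Omega=\Sigma$. In the second case,
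$$\varsigma_{j+1}^2/\varsigma_j^2\le(1-\delta)\rho_u/\rho_l<1 .$$

Let $\mathcal D$ be the symmetric matrix with off-diagonal blocks $\Omega_{SS}^{1/2}B$ and its transpose, and zero diagonal blocks. In both cases $\varsigma=\varsigma_k\ge c$ is a simple eigenvalue of $\mathcal D$, at distance at least $c\varsigma$ from the rest of the spectrum. By Weyl's inequality this persists on a ball of constant radius.

Write the unit eigenvector as $x=(y,w)/\sqrt2$, and let
$$\mathcal R=(\varsigma I-\mathcal D)^+=(\varsigma I-\mathcal D+\varsigma xx^\top)^{-1}-xx^\top/\varsigma .$$
Then $\|\mathcal R\|\le c/\varsigma$. In any direction,
$$\dot\varsigma=x^\top\dot{\mathcal D}x,\qquad\dot x=\mathcal R\dot{\mathcal D}x .$$
Differentiating the formula for $\mathcal R$ gives $\|\dot{\mathcal R}\|\le c\|\dot{\mathcal D}\|/\varsigma^2$. For $j=1,2$, the $j$th derivatives of $x$ and $\varsigma$ are therefore $O(\varsigma^{-j})$ and $O(\varsigma^{1-j})$. Thus $\varsigma$, $w$ and $\varsigma y$ have bounded first and second derivatives. Since $f_\Omega=a_S^\top\Omega_{SS}^{-1/2}\varsigma y$, and $f_0=\varsigma$ when $\Omega=I$, the first claim follows.

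The vectors $w$ and $z$ lie in the row space of $B$, which gives the support statements. The rank bounds are clear from the definitions. By (2), the gradient of $f_\Omega$ along $\mathcal V$ is $a_Sw^\top+\Omega_{SS}P_\Omega$. This gradient and $w$ are bounded and Lipschitz, and $\|\Omega_{SS}^{-1}\|\le c$. Hence $P_\Omega$ is bounded and Lipschitz too. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** Assume Condition B, $\delta>\delta^*$ and $C\in\mathcal C(\infty)$. Let $w$ be the $k$th unit eigenvector of $C^\top\Sigma C$, with $w^\top v_k\ge0$. Then $\|Cw-u_k\|\le c\,b_k(C)$.

*Proof.* Write $C=LDV^\top$ and $H=L^\top\Sigma L$, so that $\rho_lI\preceq H\preceq\rho_uI$. Then $w=Vy$, where $y$ is a unit eigenvector of $DHD$ with $y_k\ge0$. Its eigenvalue is $\eta d_k^2$ for some $\eta\in[\rho_l,\rho_u]$. With $x=Dy$ we have
$$Cw=Lx,\qquad(H-\eta d_k^2D^{-2})x=0 .$$

Let the subscript $-k$ denote deletion of index $k$. Define
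$$\pi=(H_{jk})_{j\ne k},\qquad W=\operatorname{diag}\{\min(1,d_j/d_k)\}_{j\ne k},\qquad Q=W(H_{-k}-\eta d_k^2D_{-k}^{-2})W .$$
Note that $b_k(C)=d_k\|W^2\pi\|_1$.

Put $g_0=\rho_l-(1-\delta)\rho_u>0$. The block of $Q$ with indices below $k$ is $\succeq g_0I$, and the block with indices above $k$ is $\preceq-g_0I$. Splitting a vector $v=(v',v'')$ accordingly gives $(v',-v'')^\top Qv\ge g_0\|v\|^2$. Hence $\|Q^{-1}\|\le1/g_0$, and the eigenvector equation yields
$$x_{-k}=-x_kWQ^{-1}W\pi . \tag{B.1}$$

We can also write $Q=WH'W-\eta I$, where $H'=H_{-k}+\eta\operatorname{diag}\{(1-d_k^2/d_j^2)_+\}_{j\ne k}$ is bounded. Therefore
$$WQ^{-1}W=\eta^{-1}(WQ^{-1}WH'-I)W^2 .$$
Since $0\le x_k\le d_k$, equation (B.1) gives $\|x_{-k}\|\le cd_k\|W^2\pi\|\le c\,b_k(C)$.

Since $\|D_{-k}^{-1}W\|\le1/d_k$, equation (B.1) also gives $\|y_{-k}\|\le c\|W\pi\|$. The entries of $\pi$ are bounded, so
$$0\le d_k-x_k=d_k(1-y_k)\le d_k\|y_{-k}\|^2\le cd_k\|W\pi\|^2\le c\,b_k(C).$$
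The two bounds prove the lemma. ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** Assume Condition A and let $M=p-r-m_0$. There is a matrix $Z\in\mathbb R^{n_0\times M}$ with $\|Z^\top Z-I\|_{\max}\le c\lambda$, for an absolute constant $c$, that admits a hidden pair at level $T\asymp\sqrt{m_0}\,s\lambda^2$ with $\Pi_0$ concentrated at $0$.

*Proof.* Put $\epsilon'=\epsilon/(4+2\epsilon)$, so that $s^2/p\le p^{-2\epsilon'}$, and let $\omega^2=\epsilon'\log p$. Under $\Pi_1$, let $g=\omega\mathbf 1_S/\sqrt{n\bar\rho}$, where $S$ is a uniform $s_0$-subset of the nuisance block. Then $\|g\|\le c\gamma$, and $t(g)$ equals the constant
$$T=\beta s_0\omega/\sqrt{n\bar\rho}\asymp\sqrt{m_0}\,s\lambda^2 .$$

For fixed $Z$, the chi-square divergence of the mixture from $\mathcal N(0,I)$ satisfies
$$1+\chi^2(Z)=\mathbb E_{S,S'}\exp\{\omega^2\langle Z\mathbf 1_S,Z\mathbf 1_{S'}\rangle\},$$
where $S'$ is an independent copy of $S$.

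Now draw the entries of $Z$ independently from $\mathcal N(0,1/n_0)$. In each row, the entries of $\omega Z\mathbf 1_S$ and $\omega Z\mathbf 1_{S'}$ are jointly normal. They have variance $v=\omega^2s_0/n_0\to0$ and covariance $b=\omega^2|S\cap S'|/n_0\le v$. Passing to their sum and difference gives
$$\mathbb E_Z\exp\{\omega^2\langle Z\mathbf 1_S,Z\mathbf 1_{S'}\rangle\}=\{(1-b)^2-v^2\}^{-n_0/2}=\exp\{\omega^2|S\cap S'|+O(n_0v^2)\}.$$
Here $n_0v^2=O(s^2\log^2p/n)=o(1)$.

The hypergeometric variable $|S\cap S'|$ is dominated in the convex order by a binomial $(s_0,s_0/M)$ variable (Hoeffding, 1963, Theorem 4). Since $M\ge p/2$,
$$\mathbb E\,e^{\omega^2|S\cap S'|}\le\exp(s_0^2e^{\omega^2}/M)\le\exp(2p^{-\epsilon'})\to1 .$$
Thus $\mathbb E_Z\chi^2(Z)\to0$.

By Bernstein's inequality for sub-exponential variables and a union bound, $\|Z^\top Z-I\|_{\max}\le c\lambda$ with probability at least $1/2$. Some realization of $Z$ therefore satisfies this bound and has $\chi^2(Z)\le2\,\mathbb E_Z\chi^2(Z)\to0$. The total variation distance is at most $\chi^2(Z)^{1/2}$, which completes the proof. ∎

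### B.4 Lemma 4 and its proof

**Lemma 4.** In the setting of Theorem 4, let $s\ge n^{1/3}$, $M=\lceil1/\lambda\rceil$ and $Z=I_M-M^{-1}\mathbf 1\mathbf 1^\top$. Then there is a hidden pair at level $T\asymp\sqrt{m_0}\,s/n$.

*Proof.* Put
$$J=\lceil\log p\rceil,\qquad\omega^2=J/e^4,\qquad\eta=s_0/(8M)=o(1),\qquad\vartheta=\eta\omega/J .$$

**Two laws with matching moments.** For a polynomial $P$ of degree at most $J$, Bernstein's inequality states that
$$|P'(x)|\le J(\omega^2-x^2)^{-1/2}\sup_{[-\omega,\omega]}|P|,\qquad|x|<\omega .$$
Hence $|P(0)-P(-\vartheta)|\le2\eta\sup_{[-\omega,\omega]}|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-\omega,\omega]$, of norm at most $2\eta$, such that $\int P\,d\nu=P(0)-P(-\vartheta)$ for all these polynomials. Taking $P=1$ shows that $\nu_+$ and $\nu_-$ have the same mass, which is at most $\eta$.

Let $\check\nu_-$ be the reflection of $\nu_-$ about zero, and let $[x]$ denote the point mass at $x$. Define probability measures
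$$Q_0\propto[0]+\nu_-+\check\nu_-,\qquad Q_1\propto[-\vartheta]+\nu_++\check\nu_- .$$
They share their first $J$ moments, and both have mean zero because $Q_0$ is symmetric. Moreover, $Q_b$ puts mass at most $2\eta$ outside the point $-b\vartheta$.

Expand the densities of $Q_b*\mathcal N(0,1)$, relative to $\mathcal N(0,1)$, in Hermite polynomials. By the Cauchy–Schwarz inequality, their squared total variation distance is at most
$$\frac14\sum_{j>J}\frac{\big(\int x^j\,d(Q_0-Q_1)\big)^2}{j!}\le\sum_{j>J}\Big(\frac{e\omega^2}{j}\Big)^j\le\sum_{j>J}e^{-3j}\le p^{-3}.$$

**The priors.** Under $\Pi_b$, draw $W_1,\dots,W_M$ independently from $Q_b$ and set $g=(W+b\vartheta\mathbf 1)/\sqrt{n\bar\rho}$. Since $Z\mathbf 1=0$, the observation is $ZW+\mathcal N(0,I)$. It can be generated from $W+\mathcal N(0,I)$ by applying $Z$ and adding independent standard normal noise in the direction of $\mathbf 1$. The two mixtures are therefore within $Mp^{-3/2}=o(1)$ in total variation.

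The number of nonzero entries of $g$ is binomial with mean at most $2\eta M=s_0/4$. The sum $\mathbf 1^\top W$ has mean zero and variance at most $M(\vartheta^2+2\eta\omega^2)\le s_0\omega^2$. By Chebyshev's inequality, the event
$$\|g\|_0\le s_0,\qquad|\mathbf 1^\top W|\le s_0^{3/4}\omega$$
has probability tending to one under both priors. Conditioning on it changes the mixtures by $o(1)$.

On this event, $\|g\|^2\le4s_0\omega^2/(n\bar\rho)\le c\gamma^2$. Also $M\vartheta=s_0\omega/(8J)$, and $J=o(s_0^{1/4})$ because $s\ge n^{1/3}$ and $p\le n$. Hence $t(g)=(b+o(1))T$, where
$$T=\frac{\beta M\vartheta}{\sqrt{n\bar\rho}}\asymp\frac{\sqrt{m_0}\,\lambda s}{\sqrt{n\log p}}=\frac{\sqrt{m_0}\,s}{n}.$$
This completes the proof. ∎
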